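\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\dist}{dist}
\newcommand{\divk}{\operatorname{div}^k}
\newcommand{\curlk}{\operatorname{\mathbf{curl}}^k}
\newcommand{\curls}{\operatorname{\mathbf{curl}}^{k*}}
\newcommand{\grads}{\operatorname{\mathbf{grad}}^{k*}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\RT}{\boldsymbol{RT}}
\newcommand{\nl}[1]{\|#1\|_\Lambda}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\eps}{\varepsilon}

\title[Sharp Bounds for Multigrid in Weighted H(div)]{Sharp Bounds for Multigrid in H(div) on Nonconvex Axisymmetric Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

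\begin{abstract}
Oh proved that a vertex patch V-cycle converges uniformly for each nonzero Fourier mode $k$ of the $H(\dive)$ problem on a convex body of revolution. We determine how much of this theory survives when the meridian section is an arbitrary Lipschitz polygon and the meshes are refined uniformly. If the largest angle of the section is $\omega>\pi$, then the contraction number with $m$ alternating Gauss--Seidel sweeps, maximized over the levels, has exact order $m^{-\pi/\omega}$, uniformly in $k\neq0$. The stable decomposition and the superconvergence estimate behind Oh's proof hold if and only if the section is convex; the body need not be. For $|k|\ge2$ their constants then depend only on the outer radius and the mesh quality. For $|k|=1$ this is false: on a tube of inner radius $\eps$, both constants have exact order $\log(1/\eps)$.
\end{abstract}

\maketitle

\section{Introduction}

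Let $\breve\Omega\subset\mathbb R^3$ be the body swept out by a Lipschitz polygon $\Omega$ in the half-plane $r>0$ as it turns about the $z$-axis. Fourier expansion in the angle splits the inner product of $H(\dive,\breve\Omega)$ into weighted inner products on $\Omega$, one for each mode $k$. Oh \cite{Oh} discretized the modes $k\ne0$ with the elements of \cite{Oh15} and proved that, for convex $\breve\Omega$, a V-cycle with a vertex patch smoother contracts at a rate independent of the meshsize.

That proof follows Arnold, Falk and Winther \cite{AFW97,AFW00}. It passes through a superconvergence estimate for a mixed method \cite[Theorem 4.2]{Oh} and a stable decomposition of the fields orthogonal to the coarse space \cite[Lemma 6.1]{Oh}. In this framework the stable decomposition also yields the Braess--Hackbusch bound $C/(C+m)$ for $m$ smoothing steps \cite{BH}. Computations on an L-shaped section led Oh to suggest that the theory extends to nonconvex domains.

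In this paper we find the limits of such an extension, for $k\neq0$ and uniformly refined meshes.
\begin{enumerate}
\item If the largest angle of $\Omega$ is $\omega>\pi$, the contraction number with $m$ alternating sweeps, maximized over the levels, lies between $cm^{-\pi/\omega}$ and $C/(C+m^{\pi/\omega})$. The constants do not depend on $k$ or on the ordering of the patches. On the L-shape the exact order is $m^{-2/3}$.
\item The superconvergence estimate, the stable decomposition and the bound $C/(C+m)$ each hold if and only if $\Omega$ is convex. Thus a hole along the axis or a conical dent is allowed, while a reentrant edge is not.
\item For convex $\Omega$ and $|k|\ge2$, the constants in (2) depend only on the outer radius and the mesh quality. For $|k|=1$ the first two do not: on $(\eps,1)\times(0,1)$ they have exact order $\log(1/\eps)$, although they are finite at $\eps=0$.
\end{enumerate}

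For scalar elliptic problems, the effect of reentrant corners on multigrid rates was noted by Braess \cite{Braess}, and uniform convergence of the V-cycle without full regularity is classical \cite{BP}. The closest result to (1) that we know is due to Brenner \cite{Brenner}. She obtained the upper bound $O(m^{-\beta})$ for the scalar V-cycle with Richardson smoothing. There $\beta$ is a Sobolev regularity index, so $\beta<\pi/\omega$. We reach the endpoint, in $H(\dive)$, and show that it cannot be passed.

Multigrid for other axisymmetric problems was analyzed in \cite{GP,CGO}. It is known that on a fixed domain conical vertices do not destroy the regularity of the nonzero modes \cite{BDM,FSCM,CL}. We include a short proof of this, because (3) requires control of the dependence on the domain.

Section~\ref{prelim} fixes the notation, and section~\ref{reg} contains the regularity and approximation estimates. Section~\ref{mixed} treats the mixed method. The algorithm and the main theorems are stated in section~\ref{alg}. Their upper bounds are proved in section~\ref{upper} and their lower bounds in section~\ref{lower}. One technical lemma is deferred to the Appendix, which follows the concluding remarks.

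\section{Preliminaries}\label{prelim}

Throughout, $k\ne0$ is an integer and $\Omega\subset\{0<r<r_*\}$ is a bounded connected Lipschitz polygon, which may or may not touch the axis. Let $\omega$ be its largest interior angle, and put
\[
\alpha=\min(1,\pi/\omega)\in(\tfrac12,1],\qquad \kappa=r/|k| .
\]
Then $\alpha=1$ exactly when $\Omega$ is convex. By the \emph{tube} we mean $\Omega_\eps=(\eps,1)\times(0,1)$ with $0<\eps\le1/10$ and $r_*=1$, and we write $L=\log(1/\eps)$.

The triangulation $\TT_1$ of $\Omega$ is arbitrary, and $\TT_l$ comes from $\TT_{l-1}$ by joining edge midpoints. Let $h_l$ be the largest diameter in $\TT_l$. Fix $\mu>0$ such that each triangle of $\TT_l$ contains a disk of radius $\mu h_l$. On the tubes, one value of $\mu$ serves for all $\eps$ if $\TT_1$ consists of two triangles.

\emph{If $\Omega$ is convex, the positive constants $C$ and $c$ depend only on $\mu$ and $r_*$. If it is not, they may also depend on $\Omega$.} The same applies to the constants in $\simeq$. A constant $C_\Omega$ may depend on $\Omega$ in either case. None of these constants depends on $k$, the level, or the smoother.

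We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2_r=L^2(\Omega;r\,dr\,dz)$. The same norm on a subset $G$ is $\|\cdot\|_G$, and a subscript $0$ indicates an unweighted norm. The operators $\nabla$, $\dive$, $\nabla^\perp=(-\partial_z,\partial_r)$ and $\rot\sigma=\partial_z\sigma_r-\partial_r\sigma_z$ are the planar ones. For $u=(u_r,u_\theta,u_z)$, the operators of mode $k$ are
\begin{align*}
\divk u&=\partial_ru_r+\frac{u_r-ku_\theta}r+\partial_zu_z,
\qquad \grads p=\Big(\partial_rp,\ \frac kr p,\ \partial_zp\Big),\\
\curlk u&=\Big(-\frac kru_z-\partial_zu_\theta,\ \partial_zu_r-\partial_ru_z,\ \frac{ku_r+u_\theta}r+\partial_ru_\theta\Big),
\end{align*}
and $\curls$ is $\curlk$ with $k$ replaced by $-k$.

We give $\divk$ and $\curlk$ their maximal domains $H_r(\divk)$ and $H_r(\curlk)$ in $L^2_r$. Their adjoints are $-\grads$ and $\curls$. The domains $H_{r,0}(\grads)$ and $H_{r,0}(\curls)$ of the adjoints are the closures of the test functions in the graph norms. We have $f=\divk(0,-rf/k,0)$, and $u=\curlk(ru_z/k,0,-ru_r/k)$ whenever $\divk u=0$. By the closed range theorem, every field in $L^2_r$ therefore has an orthogonal decomposition
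\begin{equation}\label{helm}
\curlk b+\grads p,\qquad b=\curls a,\quad \divk a=0,
\end{equation}
with $p\in H_{r,0}(\grads)$ and $a\in H_{r,0}(\curls)$; compare \cite{OhHodge}. We also need
\begin{align*}
X&=H_r(\divk)\cap H_{r,0}(\curls), & |u|_X^2&=\|\divk u\|^2+\|\curls u\|^2,\\
Y&=\{u\in X:\divk u\in H_{r,0}(\grads)\}, & |u|_Y^2&=|u|_X^2+\|\grads\divk u\|^2 .
\end{align*}

The bilinear form of interest is $\Lambda(u,v)=(u,v)+(\divk u,\divk v)$. A field $u$ is determined by $\sigma=(u_r,u_z)$ and $d=\divk u$, since
\begin{equation}\label{theta}
ku_\theta=\sigma_r+r\dive\sigma-rd .
\end{equation}
We write $u=[\sigma,d]$. By \eqref{theta},
\begin{equation}\label{equiv}
\nl{[\sigma,d]}\simeq\|\sigma\|+\|\kappa\dive\sigma\|+\|d\| .
\end{equation}
Let $W_l$, $\RT_l$ and $D_l$ be the continuous piecewise linear, lowest order Raviart--Thomas and piecewise constant spaces on $\TT_l$, without boundary conditions. The finite element space of \cite{Oh15,Oh} is
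\[
\bC_l=\{[\sigma,d]:\sigma\in\RT_l,\ d\in D_l\},
\]
and $P_l$ is the $\Lambda$-orthogonal projection onto it. The hat function of a vertex $\nu$ is $\varphi_\nu$, and its support is the patch $\Omega_\nu$.

For a triangle $K$ put $r_K=\max_Kr$. Touching triangles have comparable $r_K$. For polynomials $p$ of bounded degree, $\int_Kp^2r^j\simeq r_K^j\int_Kp^2$ when $j=1,3$. Hence inverse inequalities and the $L^2$-stability of nodal bases hold with these weights. Since the weight $r$ is concave, we also have \cite{CW}
\begin{equation}\label{poinc}
\inf_{t\in\mathbb R}\|v-t\|_K\le Ch_l\|\nabla v\|_K,\qquad K\in\TT_l .
\end{equation}

\section{Regularity and Error Estimates}\label{reg}

The difference between $|k|=1$ and $|k|\ge2$ originates in the following inequality.

\begin{lemma}\label{hardy}
Let $\rho$ be the distance to a point of the axis. If $|k|\ge2$, we also allow $\rho=r$. Then $|k|\,\|u/\rho\|\le C|u|_X$ for all $u\in X$.
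\end{lemma}

\begin{proof}
Put $f=\curls u$ and $\psi=ru_\theta/k$. For test fields, and then by closure, $\psi\in H_{r,0}(\grads)$ and
\begin{equation}\label{cartan}
u=\grads\psi+\frac rk(-f_z,0,f_r).
\end{equation}
We use a weighted energy identity in the manner of Agmon \cite{Agmon}. For a positive Lipschitz function $\varpi$ on $\overline\Omega$, let
\[
\phi=\varpi\psi,\qquad q=\psi\,(\partial_r\varpi,0,\partial_z\varpi),\qquad N=\|\grads\phi\|.
\]
Then $\varpi\grads\psi=\grads\phi-q$ and $\grads(\varpi\phi)=\varpi(\grads\phi+q)$. Test \eqref{cartan} with the last field. If $\|q\|\le N$ and $\varpi\le1/r$, then $\|\varpi\phi\|\le N/|k|$ and we obtain
\begin{equation}\label{agmon}
N^2-\|q\|^2\le\frac3{|k|}N|u|_X,\qquad
|\varpi u|\le|\grads\phi|+|q|+\frac{|f|}{|k|}.
\end{equation}

Take $\varpi=1/(\rho+t)$ with $t>0$, so that $|q|\le|\phi|/\rho$. If $\rho=r$, then $N^2\ge k^2\|\phi/\rho\|^2$. If $\rho$ is the distance to a point of the axis, Hardy's inequality in $\mathbb R^3$ gives $N^2\ge(k^2+\frac14)\|\phi/\rho\|^2$. In each allowed case $\|q\|^2\le\frac45N^2$. Apply \eqref{agmon} and let $t\to0$.
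\end{proof}

Let $\beta_h=\min(1,\rho_*/h)^{1/2}$, where $\rho_*$ is the distance to the set of reentrant corners. For convex $\Omega$ set $\beta_h=1$. For $u=[\sigma,d]$ put
\[
N_h(u)=\|\beta_h\nabla\sigma\|+\|\dive\sigma\|+\|\nabla u_\theta\| .
\]
Let $A=A(\Omega,k)$ be the least constant in $[1,\infty]$ such that
\begin{equation}\label{A}
hN_h(u)\le A\,(h/s)^\alpha\big(\|u\|+s|u|_X\big)\qquad\text{for }u\in X,\ 0<h\le s .
\end{equation}
For convex $\Omega$ this says that $N_h(u)\le A|u|_X$.

\begin{theorem}\label{regthm}
We always have $A\le C_\Omega$. If $\Omega$ is convex and $|k|\ge2$, then $A\le C$. On the tube, $A^2\le CL$.
\end{theorem}

\begin{proof}
\emph{Step 1: a planar estimate.} Let $v\in H_0(\rot,\Omega)\cap H(\dive,\Omega)$ and $V=\|v\|_0+\|\dive v\|_0+\|\rot v\|_0$. We use two classical facts \cite{Grisvard,CD}. If $\Omega$ is convex, then $\|\nabla v\|_0\le V$. Otherwise
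\[
v=v_0+\sum_jc_j\chi_j\nabla(\rho_j^{\alpha_j}\sin\alpha_j\vartheta_j),\qquad \|\nabla v_0\|_0+\sum_j|c_j|\le CV .
\]
Here $(\rho_j,\vartheta_j)$ are polar coordinates at the reentrant corners, $\pi/\alpha_j$ are the angles there, and the $\chi_j$ are fixed radial cutoffs.

We have $|c_j|\le Cs^{-\alpha_j}(\|v\|_0+sV)$ for every $s>0$. This is clear for $s\ge1$. For $s<1$, place the origin at the corner and apply the decomposition to $\chi_j(x)v(sx)$, whose coefficient is $s^{\alpha_j-1}c_j$. Moreover $\|\beta_h\rho_j^{\alpha_j-2}\|_0\le Ch^{\alpha_j-1}$, because $\frac12<\alpha_j<1$. So for convex and nonconvex $\Omega$ alike,
\begin{equation}\label{planar}
h\|\beta_h\nabla v\|_0\le C(h/s)^\alpha(\|v\|_0+sV),\qquad 0<h\le s.
\end{equation}

\emph{Step 2: fields with $u/r\in L^2_r$.} Suppose that $M=|u|_X+|k|\,\|u/r\|$ is finite. The formulas for $\divk$ and $\curls$ bound $\|\dive\sigma\|$, $\|\rot\sigma\|$ and $\|\nabla u_\theta\|$ by $CM$. Hence $v=\sqrt r\,\sigma$ has $V\le CM$. It belongs to $H_0(\rot,\Omega)$: this is true after a cutoff near the axis, and the cutoff can be removed since $v/r\in L^2$. By \eqref{planar},
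\begin{equation}\label{step2}
hN_h(u)\le C(h/s)^\alpha(\|u\|+sM).
\end{equation}
Together with Lemma~\ref{hardy}, this proves all the assertions for $|k|\ge2$.

\emph{Step 3: $|k|=1$.} Let $\Gamma$ be the closure of $\partial\Omega\cap\{r>0\}$, and let $Z$ be the finite set where $\Gamma$ meets the axis. If $Z$ is empty, then $r$ is bounded below on $\Omega$, and Lemma~\ref{hardy} and \eqref{step2} suffice. Otherwise let $\rho=\dist(\cdot,Z)$. Lemma~\ref{hardy} gives $\|u/\rho\|\le C_\Omega|u|_X$. In particular, fields vanishing near $Z$ are dense in $X$, and we may assume that $u$ is one of them.

Choose $\gamma>0$ with $r\ge3\gamma\rho$ on $\Gamma$. Let $\chi$ be a Lipschitz function of $r/\rho$ that equals $0$ below $\gamma$ and $1$ above $2\gamma$. Then $|\nabla\chi|+|\chi|/r\le C_\Omega/\rho$, so \eqref{step2} applies to $\chi u$ with $M\le C_\Omega|u|_X$.

The remainder $w=(1-\chi)u$ vanishes near $\Gamma$. Extend it by zero and consider the field on $\mathbb R^3$ with cylindrical components $(w_r\cos k\theta,-w_\theta\sin k\theta,w_z\cos k\theta)$. Off the axis, its divergence and curl have the amplitudes $\divk w$ and $\curls w$, up to signs. They have no singular part on the axis, because a line has zero $H^1$-capacity. The Fourier transform now gives $\|\nabla w\|\le|w|_X\le C_\Omega|u|_X$. Thus $A\le C_\Omega$.

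\emph{Step 4: the tube with $|k|=1$.} Use \eqref{agmon} with $\varpi=r^{-1+1/L}$. Then $\|q\|\le(1-1/L)N$, so $N\le3L|u|_X$. Since $1/r\le e\varpi$ on the tube, $\|u/r\|\le CL|u|_X$.

Use \eqref{agmon} again, with $\varpi=1/r$. Now $\phi=u_\theta/k$ and $N^2-\|q\|^2=\|\nabla\phi\|^2$. Therefore $\|\nabla\phi\|^2\le3(\|\nabla\phi\|+\|u/r\|)|u|_X$, and so $\|\nabla\phi\|^2\le CL|u|_X^2$. Since $\phi$ vanishes at $r=\eps$, we have $\|\phi/r\|_{\{r<3\eps\}}\le C\|\nabla\phi\|$. The pointwise bound in \eqref{agmon} gives
\[
\|u/r\|_{\{r<3\eps\}}\le C\sqrt L\,|u|_X .
\]
Let $\chi(r)$ decrease linearly from $1$ to $0$ on $[2\eps,3\eps]$ and be constant on either side. Then \eqref{step2} applies to $\chi u$ with $M\le C\sqrt L|u|_X$. The field $(1-\chi)u$, extended by zero, lies in the space $X$ of the unit square and has seminorm at most $C\sqrt L|u|_X$. Step 3 on this fixed square finishes the proof.
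\end{proof}

\begin{theorem}\label{approx}
For $u\in Y$ and $s\ge h_l$,
\[
\nl{u-P_lu}\le CA\,(h_l/s)^\alpha\big(\nl u+s|u|_Y\big).
\]
If $\Omega$ is convex, $u\in X$ and $\divk u\in D_l$, then some $u_l\in\bC_l$ satisfies $\divk u_l=\divk u$ and $\|u-u_l\|\le CAh_l|u|_X$.
\end{theorem}

\begin{proof}
Write $h=h_l$ and $u=[\sigma,d]$. If a reentrant corner lies within $4h$ of the axis, then $h\ge c$, and the claim follows from $\nl u\le C|u|_X$ (Lemma~\ref{hardy}). Assume that none does.

Call a triangle axial if it meets $\{r<h\}$, and let $\bar\sigma_K$ be the weighted mean of $\sigma$ on $K$. Define $\sigma_l\in\RT_l$ as follows. On an edge of a nonaxial triangle, it has the flux of $\sigma$. On any other edge, it has the flux of $\bar\sigma_K$ for one adjacent triangle $K$. Let $d_l$ be the $L^2_r$-projection of $d$ onto $D_l$, and put $u_l=[\sigma_l,d_l]$. We claim that
\begin{equation}\label{local}
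\nl{u-u_l}\le Ch\big(N_h(u)+\|d\|+\|\nabla d\|\big),
\end{equation}
where $\nabla d$ is taken elementwise. Both assertions follow from this and \eqref{A}.

We estimate the terms in \eqref{equiv}. For $d-d_l$ use \eqref{poinc}. On a nonaxial triangle we have $r\simeq r_K$, and $\sigma_l$ is the canonical interpolant. Functions in $W^{1,1}(K)$ are square integrable and have integrable traces, so by scaling
\[
\|\sigma-\sigma_l\|_{0,K}+\|\sigma-\bar\sigma_K\|_{0,K}\le C\|\nabla\sigma\|_{L^1(K)}\le Ch\|\beta_h\nabla\sigma\|_{0,K}.
\]
Also $\dive\sigma_l$ is the mean of $\dive\sigma$, and \eqref{theta} gives
\[
\frac{r_K}k\dive\sigma=u_\theta-\frac{\sigma_r}k+\frac{rd}k+\frac{r_K-r}k\dive\sigma .
\]
Approximate the first three terms by constants and use $|r_K-r|\le h$ in the fourth. This bounds $\|\kappa\dive(\sigma-\sigma_l)\|_K$ as required.

Now let $K$ be axial. On $K$ and its neighbors, $\beta_h=1$. If $K'$ shares an edge with $K$, then $K\cup K'$ contains a disk of radius $ch$, centered at the midpoint of that edge, on which $r\simeq h$. Comparing with the mean over this disk and using \eqref{poinc}, we get $|\bar\sigma_K-\bar\sigma_{K'}|\le Ch^{-1/2}\|\nabla\sigma\|_{K\cup K'}$. If $K'$ is nonaxial, the mean of $\sigma$ over the edge differs from $\bar\sigma_{K'}$ by a quantity with the same bound. Hence $\|\sigma_l-\bar\sigma_K\|_K$ is at most $Ch$ times the norm of $\nabla\sigma$ on $K$ and its neighbors. Since $\kappa\le2h$ on $K$, \eqref{poinc} and an inverse inequality complete the proof of \eqref{local}.
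\end{proof}

\section{The Weighted Mixed Problem}\label{mixed}

For $f\in L^2_r$, let $p\in H_{r,0}(\grads)$ and $u=-\grads p$ satisfy $\divk u=f$. The mixed approximation $(u_l,p_l)\in\bC_l\times D_l$ is defined by
\[
(u_l,v)=(p_l,\divk v)\quad\text{for all }v\in\bC_l,\qquad \divk u_l=Q_lf,
\]
where $Q_l$ is the $L^2_r$-projection onto $D_l$. Put
\[
\mathcal M(\Omega,k)=\sup_l\ \sup_{0\ne f\in D_l}\frac{\|u-u_l\|^2}{h_l^2\|f\|^2}.
\]
For $f\in D_l$ we have $\|u-u_l\|^2=(f,p_l-Q_lp)$, and the map $f\mapsto p_l-Q_lp$ is selfadjoint on $D_l$. So $\mathcal M$ is also the best constant in the superconvergence estimate $\|Q_lp-p_l\|\le\mathcal Mh_l^2\|f\|$ of \cite[Theorem 4.2]{Oh}.

\begin{theorem}\label{mixedthm}
Let $k\ne0$.
\begin{enumerate}
\item If $\Omega$ is convex, then $\mathcal M\le C_\Omega$. Otherwise $\mathcal M=\infty$.
\item If $\Omega$ is convex and $|k|\ge2$, then $\mathcal M\le C$.
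\item On the tube with $|k|=1$, we have $\mathcal M\simeq\log(1/\eps)$.
\end{enumerate}
\end{theorem}

We first record three facts, which will be needed again in section~\ref{lower}.

Let $(\rho,\vartheta)$ be polar coordinates at a corner of angle $\omega>\pi$, with $0<\vartheta<\omega$ inside $\Omega$. The field $\nabla(\rho^\alpha\sin\alpha\vartheta)=\nabla^\perp(\rho^\alpha\cos\alpha\vartheta)$ is homogeneous and is not a polynomial. The triangles $K\in\TT_l$ at the corner are dilates of fixed triangles. On them, therefore,
\begin{equation}\label{satcorner}
\inf_{\tau\in\RT_l}\|\nabla^\perp(\rho^\alpha\cos\alpha\vartheta)-\tau\|_{0,K}\ge ch_l^\alpha .
\end{equation}

Next let $\sigma$ be smooth on the closed tube, with $|\partial_r\sigma_r-\partial_z\sigma_z|\ge c/\eps$ on $(\eps,2\eps)\times(\frac14,\frac34)$. This combination of derivatives vanishes elementwise on $\RT_l$, and the rectangle has weighted area comparable to $\eps^2$. Taylor expansion on each triangle gives
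\begin{equation}\label{sattube}
\inf_{\tau\in\RT_l}\|\sigma-\tau\|\ge ch_l\qquad\text{for all sufficiently large }l .
\end{equation}

Finally, fix a smooth function $\lambda$ on $[0,1]$ that vanishes near $0$ and equals $1$ on $[\frac12,1]$. On the tube define
\[
\xi_\pm(r)=\lambda\Big(\frac{\log(1/r)}L\Big)\Big(1\pm\frac{\eps^2}{r^2}\Big),\qquad \mathsf D=r\partial_r .
\]
The first factor equals $1$ for $r\le2\eps$ and is $O(\log(1/r)/L)$. Its first two $\mathsf D$-derivatives are $O(1/L)$. The second factor is annihilated by $\mathsf D^2+2\mathsf D$. Since $\|1/r\|^2=L$,
\begin{equation}\label{xi}
\big\|r^{-1}(\mathsf D^2+2\mathsf D)\xi_\pm\big\|^2+\sum_{j=0}^2\|\mathsf D^j\xi_\pm\|^2\le C/L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{mixedthm}]
We have $u\in X$ and $|u|_X=\|f\|$. If $f\in D_l$, then $u_l$ is the field closest to $u$ in $L^2_r$ among those in $\bC_l$ with divergence $f$. For convex $\Omega$, Theorem~\ref{approx} thus gives $\mathcal M\le CA^2$, and the upper bounds follow from Theorem~\ref{regthm}.

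Let $f\in L^2_r$ be arbitrary. By \eqref{poinc}, replacing $f$ by $Q_lf$ changes $u$ by at most $Ch_l\|f-Q_lf\|=o(h_l)$. Hence
\begin{equation}\label{limsup}
\limsup_{l\to\infty}h_l^{-1}\inf_{\tau\in\RT_l}\|\nabla p-\tau\|\le\sqrt{\mathcal M}\,\|f\| .
\end{equation}
If $\Omega$ is not convex, let $p$ be $\rho^\alpha\sin\alpha\vartheta$ times a cutoff. Then $f\in L^2_r$, and the left side of \eqref{limsup} is infinite by \eqref{satcorner}.

On the tube with $|k|=1$, take $p=r\xi_-(r)\sin\pi z$. It vanishes on the boundary, and
\[
f=\pi^2p-r^{-1}(\mathsf D^2+2\mathsf D)\xi_-\,\sin\pi z .
\]
So $\|f\|^2\le C/L$ by \eqref{xi}. For $r\le2\eps$,
\[
\partial_z^2p-\partial_r^2p=\big(2\eps^2r^{-3}-\pi^2(r-\eps^2/r)\big)\sin\pi z\ge\frac{\sin\pi z}{10\eps}.
\]
Now \eqref{sattube} and \eqref{limsup} give $\mathcal M\ge cL$.
\end{proof}

\section{The Multigrid Algorithm}\label{alg}

For a vertex $\nu$ of $\TT_l$, let $\bC_l^\nu$ consist of the fields in $\bC_l$ supported in $\Omega_\nu$, and let $P_l^\nu$ be the $\Lambda$-orthogonal projection onto it. Number the vertices $\nu_1,\dots,\nu_{N_l}$ in any way. A forward block Gauss--Seidel sweep multiplies the error by
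\[
F_l=(I-P_l^{\nu_{N_l}})\cdots(I-P_l^{\nu_1}),
\]
and a backward sweep multiplies it by the $\Lambda$-adjoint $F_l^*$. Pre-smoothing consists of $m$ sweeps in alternating directions, the last one forward. Its error operator is
\[
S_l=(F_lF_l^*)^{m/2}\quad(m\text{ even}),\qquad S_l=(F_lF_l^*)^{(m-1)/2}F_l\quad(m\text{ odd}).
\]
Post-smoothing is the adjoint process, and the first level is solved exactly. The V-cycle then has the error operators
\begin{equation}\label{E}
E_1=0,\qquad E_l=S_l^*(I-P_{l-1}+E_{l-1}P_{l-1})S_l .
\end{equation}
For $m=1$ this is the algorithm of \cite{Oh}. Each $E_l$ is selfadjoint and nonnegative. The best contraction number valid on all levels is
\[
\delta(k,m)=\sup_l\nl{E_l}.
\]

\begin{theorem}\label{main}
For all $k\neq0$, all $m\ge1$ and all orderings of the vertices,
\[
\delta(k,m)\le\frac{C_\Omega}{C_\Omega+m^\alpha}.
\]
If $\Omega$ is convex and $|k|\ge2$, the constant depends only on $\mu$ and $r_*$. If $\Omega$ is not convex, then also
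\[
\delta(k,m)\ge c\,m^{-\pi/\omega},
\]
and this lower bound persists when the coarse problem is solved exactly.
\end{theorem}

For $v\in\bC_l$ define
\[
\sn v_l^2=\min\Big\{\sum_\nu\nl{v_\nu}^2:\ v=\sum_\nu v_\nu,\ v_\nu\in\bC_l^\nu\Big\}.
\]
The best constant in the stable decomposition condition of \cite[Lemma 6.1]{Oh} is
\[
\mathcal S(\Omega,k)=\sup_{l\ge2}\ \sup_{0\neq w\in(I-P_{l-1})\bC_l}\frac{\sn w_l^2}{\nl w^2}.
\]

\begin{theorem}\label{stable}
Let $k\ne0$.
\begin{enumerate}
\item If $\Omega$ is convex, then $\mathcal S\le C_\Omega$. Otherwise $\mathcal S=\infty$.
\item If $\Omega$ is convex and $|k|\ge2$, then $\mathcal S\le C$.
\item On the tube with $|k|=1$, we have $\mathcal S\simeq\log(1/\eps)$.
\end{enumerate}
\end{theorem}

The next two sections contain the proofs.

\section{Multigrid Analysis}\label{upper}

We begin with the smoother. Put $T_l=I-F_lF_l^*$ and $\eta_l(v)^2=\sum_\nu\nl{P_l^\nu v}^2$. The norms $\eta_l$ and $\sn\cdot_l$ on $\bC_l$ are dual to each other with respect to $\Lambda$; this is the usual additive Schwarz identity. The eigenvalues of $T_l$ lie in $(0,1]$.

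\begin{lemma}\label{smooth}
Let $v\in\bC_l$, $y=S_lv$ and $a=(\nl v^2-\nl y^2)^{1/2}$. Then
\[
\Lambda(T_lv,v)\simeq\eta_l(v)^2,\qquad \Lambda(T_l^{-1}v,v)\simeq\sn v_l^2,
\]
and
\[
\nl{v-y}+\sqrt m\,\eta_l(y)+m\nl{T_ly}\le Ca .
\]
\end{lemma}

\begin{proof}
Let $e_\nu$ be the corrections subtracted from $v$ in one sweep of either direction. The sweep lowers $\nl v^2$ by $b^2=\sum\nl{e_\nu}^2$. Each triangle lies in three patches, so $\nl{\sum e_\nu}^2\le3b^2$. Also, $P_l^\nu v$ is the projection of the sum of the corrections up to and including $e_\nu$, so $\eta_l(v)^2\le9b^2$. Conversely, $b^2\le2\Lambda(v,\sum e_\nu)\le2\eta_l(v)b$. This proves the first equivalence, and the second follows by duality.

The bound on $v-y$ follows from $\nl{\sum e_\nu}^2\le3b^2$ for the unpaired sweep, and from $(1-x)^2\le1-x^2$ on $[0,1]$ for the power of $F_lF_l^*$. By polar decomposition, $y=(I-T_l)^{m/2}\tilde v$ with $\nl{\tilde v}=\nl v$. The other two bounds follow by applying
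\[
(mx+\tfrac12m^2x^2)(1-x)^m\le(e^{mx}-1)(1-x)^m\le1-(1-x)^m
\]
to the eigenvalues of $T_l$.
\end{proof}

Expansion in nodal bases, \eqref{equiv} and inverse inequalities give
\begin{equation}\label{basic}
\sn{[\nabla^\perp\phi+\tau,d]}_l\le C\big(h_l^{-1}\|\phi\|+\|(1+\kappa/h_l)\tau\|+\|d\|\big)
\end{equation}
for $\phi\in W_l$, $\tau\in\RT_l$ and $d\in D_l$.

Call $K\in\TT_l$ \emph{far} if $\kappa\ge2h_l$ on $K$. On the three vertex patches of a far triangle, $r\simeq r_K$ and $\kappa\ge h_l$. On every other triangle $\kappa\le3h_l$, and so
\begin{equation}\label{near}
\|\kappa\dive\tau\|_K+\|(1+\kappa/h_l)\tau\|_K\le C\|\tau\|_K,\qquad\tau\in\RT_l .
\end{equation}

The following lemma is proved in the Appendix.

\begin{lemma}\label{transfer}
Suppose that $w\in\bC_l$ and $w=\curlk b+q+g$, with $b\in H_r(\curlk)$ and $q,g\in H_r(\divk)$. Then $w=w'+w''$ with $w',w''\in\bC_l$ and
\[
\sn{w'}_l\le C\big(h_l^{-1}\|b\|+h_l^{-1}\|q\|+\nl w+\nl g\big),\qquad \nl{w''}\le C\nl g .
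\]
\end{lemma}

For $w\in\bC_l$ and $i\ge0$, let $w^{(i)}$ be the spectral component of $w$ for the eigenvalues of $T_l$ in $(4^{-i-1},4^{-i}]$. By Lemma~\ref{smooth},
\begin{equation}\label{band}
\eta_l(w^{(i)})\le C2^{-i}\nl{w^{(i)}},\qquad\sn{w^{(i)}}_l\le C2^i\nl{w^{(i)}}.
\end{equation}

\begin{lemma}\label{decay}
If $w\in(I-P_{l-1})\bC_l$, then $\nl{w^{(i)}}\le CA2^{-\alpha i}\nl w$. If $\Omega$ is convex, then also $\sn w_l\le CA\nl w$.
\end{lemma}

\begin{proof}
Let $\nl w=1$, $t\ge1$ and $s=th_{l-1}$. Define $g\in Y$ by
\begin{equation}\label{resolvent}
\Lambda(w-g,u)=s^2(g,u)_Y\qquad\text{for all }u\in Y,
\end{equation}
where $(\cdot,\cdot)_Y$ is the form of $|\cdot|_Y$. Then $\nl g^2+s^2|g|_Y^2=\Lambda(w,g-P_{l-1}g)$. Theorem~\ref{approx} gives
\[
\nl g+s|g|_Y\le CAt^{-\alpha}.
\]

Write $w-g=\curlk b+q$ as in \eqref{helm}, with $q=\grads p$ and $b=\curls a$. Taking $u=a$ in \eqref{resolvent} gives $\|b\|\le s^2|g|_Y$.

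Next let $u\in H_r(\divk)$ solve $\Lambda(u,v)=(q,v)$ for all $v\in H_r(\divk)$. Then $\divk u\in H_{r,0}(\grads)$ and $u=\grads(p+\divk u)$. So $u\in Y$, $\curls u=0$, and
\[
\|q\|^2=\|u\|^2+2\|\divk u\|^2+\|\grads\divk u\|^2\ge|u|_Y^2 .
\]
For this $u$ the left side of \eqref{resolvent} equals $\|q\|^2$. Hence $\|q\|\le s^2|g|_Y$ as well.

Lemma~\ref{transfer} now gives $w=w'+w''$ with $\sn{w'}_l\le CAt^{1-\alpha}$ and $\nl{w''}\le CAt^{-\alpha}$. Since
\[
\nl{w^{(i)}}^2=\Lambda(w^{(i)},w)\le\eta_l(w^{(i)})\sn{w'}_l+\nl{w^{(i)}}\nl{w''},
\]
the choice $t=2^i$ proves the first claim. For the second, $\alpha=1$ and we let $t\to\infty$.
\end{proof}

To pass from two grids to the V-cycle we need a coarsening operator, and a crude one is enough. For $g=[\sigma,d]\in\bC_l$ and $j<l$, let $J_jg=[\sigma_j,0]$. Here $\sigma_j\in\RT_j$ has the flux of $\sigma$ on each edge of a far triangle of $\TT_j$, and zero flux on the other edges. Children of far triangles are far, so $J_{j-1}J_j=J_{j-1}$.

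\begin{lemma}\label{coarsen}
Let $g\in\bC_l$ and $1\le j=l-s<l$. Then
\begin{align}
\nl{J_jg}&\le C2^{s/2}\nl g,\label{J1}\\
\sn{g-J_{l-1}g}_l&\le C\nl g,\label{J2}\\
\sn{J_jg}_j&\le C2^{s/2}\big(\nl g+2^{-s}\sn g_l\big).\label{J3}
\end{align}
\end{lemma}

\begin{proof}
Let $K\in\TT_j$ be far. By the Cauchy--Schwarz inequality and an inverse trace inequality, the flux of $\sigma$ through an edge of $K$ is at most $C2^{s/2}\|\sigma\|_{0,K}$. Also $\dive\sigma_j$ is the mean of $\dive\sigma$ on $K$. With \eqref{near} on the other triangles, this proves \eqref{J1}.

For \eqref{J2} we use the two-level hierarchical splitting; compare \cite{CGP}. The field $\tilde\sigma=\sigma-\sigma_{l-1}$ has zero flux through each edge of a far triangle $K\in\TT_{l-1}$. There is thus a combination $\phi$ of the hat functions at the midpoints of these edges such that $\tau=\tilde\sigma-\nabla^\perp\phi$ has zero flux through both halves of each. It satisfies $h_l^{-1}\|\phi\|\le C\|\tilde\sigma\|$. Each of the three remaining fluxes of $\tau$ in $K$ is, up to sign, the integral of $\dive\tilde\sigma$ over a corner child of $K$. So $\|\tau\|_K\le Ch_l\|\dive\tilde\sigma\|_K$. Outside these triangles $\kappa\le6h_l$. Now \eqref{basic} and \eqref{J1} give \eqref{J2}.

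For \eqref{J3}, take an optimal decomposition $g=\sum g_\nu$. For each vertex $x$ of $\TT_j$, with coarse hat function $\varphi_x$, put $G_x=\sum_\nu\varphi_x(\nu)g_\nu$. Then $g=\sum_xG_x$. The field $G_x$ is supported in the coarse patch of $x$, so $J_jG_x\in\bC_j^x$. On a fine triangle with a vertex $\nu_0$, at most three of the $G_x$ are nonzero, and
\[
G_x=\varphi_x(\nu_0)g+\sum_\nu\big(\varphi_x(\nu)-\varphi_x(\nu_0)\big)g_\nu .
\]
The sum runs over the vertices of that triangle, and its coefficients are $O(2^{-s})$. Hence $\sum_x\nl{G_x}^2\le C(\nl g^2+4^{-s}\sn g_l^2)$. Apply \eqref{J1} to each $G_x$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{main} and \ref{stable}]
For convex $\Omega$, Lemma~\ref{decay} gives $\mathcal S\le CA^2$. The upper bounds in Theorem~\ref{stable} follow from Theorem~\ref{regthm}.

Fix a level $\ell$ and $v_\ell\in\bC_\ell$. For $l=\ell,\dots,2$ put
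\[
y_l=S_lv_l,\qquad v_{l-1}=P_{l-1}y_l,\qquad w_l=y_l-v_{l-1}.
\]
Set $y_1=0$ and $a_l=(\nl{v_l}^2-\nl{y_l}^2)^{1/2}$. By \eqref{E},
\begin{equation}\label{energy}
\Lambda(E_\ell v_\ell,v_\ell)=\sum_{l\ge2}\nl{w_l}^2,\qquad
\nl{v_\ell}^2=\sum_{l\ge2}\nl{w_l}^2+\sum_{l\ge1}a_l^2 .
\end{equation}
We bound $\nl{w_l}^2=\sum_i\Lambda(y_l,w_l^{(i)})$ in terms of the $a_j$. Choose $n$ with $4^n\le m<4^{n+1}$.

For $i\le n$, Lemmas~\ref{smooth} and \ref{decay} give
\begin{equation}\label{high}
|\Lambda(y_l,w_l^{(i)})|\le4^{i+1}\nl{T_ly_l}\nl{w_l^{(i)}}\le CA\,4^{i-n}2^{-\alpha i}a_l\nl{w_l}.
\end{equation}

Let $i=n+s$ with $s\ge1$, and write $g=w_l^{(i)}$. This component is too smooth for the sweeps on level $l$, so we carry it down to level $j_0=\max(1,l-s)$. Put $g_l=g$ and $g_j=J_jg$ for $j<l$. Since $\Lambda(y_j,g_{j-1})=\Lambda(v_{j-1},g_{j-1})$,
\[
\Lambda(y_l,g)=\sum_{j=j_0+1}^l\Big(\Lambda(y_j,g_j-g_{j-1})+\Lambda(v_{j-1}-y_{j-1},g_{j-1})\Big)+\Lambda(y_{j_0},g_{j_0}).
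\]
By Lemma~\ref{smooth}, \eqref{J1} and \eqref{J2}, the $j$th summand is at most $C2^{s/2}(a_j+a_{j-1})\nl g$ in absolute value. The last term vanishes if $j_0=1$. Otherwise Lemma~\ref{smooth}, \eqref{J3} and \eqref{band} bound it by
\[
C2^{-n}a_{j_0}\,2^{s/2}(1+2^{-s}2^{n+s})\nl g\le C2^{s/2}a_{j_0}\nl g .
\]
Thus the loss from coarsening is $2^{s/2}$, regardless of $m$. By Lemma~\ref{decay},
\begin{equation}\label{low}
|\Lambda(y_l,w_l^{(n+s)})|\le CA\,2^{-\alpha n}2^{-(\alpha-1/2)s}\nl{w_l}\sum_{j=j_0}^la_j .
\end{equation}

Sum \eqref{high} over $i\le n$ and \eqref{low} over $s\ge1$. Because $\alpha>\frac12$,
\[
\nl{w_l}\le CA\,m^{-\alpha/2}\sum_{j\le l}2^{-(\alpha-1/2)(l-j)}a_j .
\]
Young's inequality gives $\sum\nl{w_l}^2\le CA^2m^{-\alpha}\sum a_l^2$. By \eqref{energy},
\[
\delta(k,m)\le\frac{CA^2}{CA^2+m^\alpha},
\]
and Theorem~\ref{regthm} completes the proof.
\end{proof}

\section{Lower Bounds}\label{lower}

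A smooth field need not have small patch residuals, because an azimuthal field on a single triangle can carry a net divergence. The constraint in the next lemma makes $U$ orthogonal to all such fields.

\begin{lemma}\label{slow}
Let $\Omega$ be a tube or a nonconvex polygon. Suppose that $U\in X$ is supported in $\{r\ge r_0\}$, where $r_0>0$, and that
\begin{equation}\label{constraint}
\divk U=rU_\theta/k .
\end{equation}
Then $\eta_l(U)\le Ch_l\|\curls U\|$ for all $l\ge l_0$, where $l_0$ depends only on $\Omega$, $\TT_1$ and $r_0$.
\end{lemma}

\begin{proof}
Let $v=[\sigma,d]\in\bC_l^\nu$, where $\Omega_\nu$ meets the support of $U$. Since $[0,d]=(0,-rd/k,0)$, condition \eqref{constraint} gives $\Lambda(U,[0,d])=0$. So $\Lambda(U,v)=(U,[\sigma,0])$.

For large $l$, the patch lies in an open disk $B$ of radius at most $Ch_l$ with the following properties. The set $G=B\cap\Omega$ is the whole disk, a half-disk, or a sector centered at a corner of $\Omega$, and $r$ varies by at most a factor $2$ on $G$.

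Let $\tau$ be the unweighted $L^2(G)$-projection of $\sigma$ onto the gradients of the $H^1(G)$ functions that vanish on the straight part of $\partial G$. The field $\sigma$ vanishes near the circular part, so integration by parts and Poincar\'e's inequality give $\|\tau\|_{0,G}\le Ch_l\|\dive\sigma\|_{0,G}$. The circular part is connected, so $\sigma-\tau=\nabla^\perp\phi$ with $\phi=0$ there. Hence $\|\phi\|_{0,G}\le Ch_l\|\sigma\|_{0,G}$.

Extend $\phi$ and $\tau$ by zero and put
\[
b=\big((r\tau_z-\phi)/k,\ \phi,\ -r\tau_r/k\big).
\]
Then $\curlk b=[\sigma,0]$, and $\|b\|\le Ch_l\nl v$ by \eqref{equiv}. Therefore
\[
|\Lambda(U,v)|=|(\curls U,b)|\le Ch_l\|\curls U\|_G\nl v .
\]
The sets $G$ have bounded overlap, and the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bounds for nonconvex $\Omega$]
Use polar coordinates at a corner of angle $\omega$; this corner is off the axis. Fix a smooth function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $t\ge2$. Take $l$ so large that $s=th_l$ is below $1/|k|$ and below a sufficiently small constant depending on $\Omega$ and $\TT_1$. Define
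\[
\Psi=\chi(\rho/s)(\rho/s)^\alpha\cos\alpha\vartheta,\qquad U=[r^{-1}\nabla^\perp\Psi,0].
\]
By \eqref{theta}, $U_\theta=0$, so \eqref{constraint} holds. The function $\Psi$ satisfies the homogeneous Neumann condition, and $\|\nabla\Psi\|_0+s\|\Delta\Psi\|_0\le C$. Hence $U\in Y$, $\nl U\le C$ and
\[
|U|_Y=\|\curls U\|\le C(s^{-1}+|k|)\le C/s .
\]

Let $e_j=\nl{U-P_jU}$. Theorem~\ref{approx} gives $e_j\le C(h_j/s)^\alpha$ for $j\ge l$. On a triangle of $\TT_l$ at the corner, $r^{-1}$ is constant up to $O(h_l)$, so \eqref{satcorner} gives $e_l\ge ct^{-\alpha}$. It follows that $e_j$ falls below $e_l/2$ within a bounded number of levels. For some $j>l$ we therefore have $\nl{(P_j-P_{j-1})U}\ge ct^{-\alpha}$.

Let $w$ be $(P_j-P_{j-1})U$, normalized so that $\nl w=1$, and let $u=P_jU$. By Lemma~\ref{slow},
\begin{equation}\label{pair}
\nl u\le C,\qquad\eta_j(u)=\eta_j(U)\le C/t,\qquad\Lambda(u,w)\ge ct^{-\alpha}.
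\end{equation}
By duality $\sn w_j\ge ct^{1-\alpha}$. Since $t$ is arbitrary, $\mathcal S=\infty$.

Now let $4^n\le m<4^{n+1}$, and take $t=M2^n$ with $M\ge2$. Put $\bar w=\sum_{i>n}w^{(i)}$. By \eqref{pair}, \eqref{band} and Lemma~\ref{decay}, and because $\alpha<1$,
\[
ct^{-\alpha}\le C\nl{\bar w}+\frac Ct\sum_{i\le n}2^{(1-\alpha)i}\le C\nl{\bar w}+CM^{\alpha-1}t^{-\alpha}.
\]
Fix $M$ large enough to absorb the last term. Then $\nl{\bar w}^2\ge cm^{-\alpha}$.

The eigenvalues $x$ of $T_j$ that occur in $\bar w$ satisfy $x\le\min(\frac14,\frac1m)$, so $(1-x)^m\ge\frac14$. Since $E_{j-1}\ge0$ and $S_jS_j^*=(I-T_j)^m$,
\[
\nl{E_j}\ge\nl{S_j^*(I-P_{j-1})}^2\ge\Lambda\big((I-T_j)^mw,w\big)\ge\tfrac14\nl{\bar w}^2\ge cm^{-\alpha}.
\]
The second quantity in this chain is the two-grid contraction number. This completes the proof of Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of the lower bound on the tube]
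Let $|k|=1$ and
\[
U=\Big(\xi_+,\ \frac{k(\mathsf D+1)\xi_+}{1+r^2},\ 0\Big)\sin\pi z .
\]
Direct calculation gives \eqref{constraint}. The function $(\mathsf D+1)\xi_+$ vanishes at $r=\eps$ and at $r=1$. So the tangential part of $(U_r,U_z)$, the component $U_\theta$ and $\divk U$ all vanish on $\partial\Omega_\eps$, and $U\in Y$. The third component of $\curls U$ is
\[
\frac kr\Big((\mathsf D^2+2\mathsf D)\xi_+-(\mathsf D+1)\frac{r^2(\mathsf D+1)\xi_+}{1+r^2}\Big)\sin\pi z ,
\]
and the other two are $-\partial_zU_\theta$ and $\partial_zU_r$. By \eqref{xi}, $\|\curls U\|^2\le C/L$.

For $w=(P_j-P_{j-1})U$ we have $\nl w^2=\Lambda(U,w)\le\eta_j(U)\sqrt{\mathcal S}\,\nl w$. Also $P_jU\to U$ by Theorem~\ref{approx}. For large $l$, Lemma~\ref{slow} therefore gives
\[
\nl{U-P_lU}^2=\sum_{j>l}\nl{(P_j-P_{j-1})U}^2\le C\mathcal Sh_l^2/L .
\]
On the other hand, $\partial_rU_r-\partial_zU_z=-2\eps^2r^{-3}\sin\pi z$ for $r\le2\eps$. By \eqref{sattube} the left side is at least $ch_l^2$ for large $l$. Hence $\mathcal S\ge cL$, which completes the proof of Theorem~\ref{stable}.
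\end{proof}

\section{Concluding Remarks}

For polygonal sections and $k\neq0$, the hypothesis that the argument of \cite{Oh} needs is convexity of the section. Without it, the largest angle determines the exact order of the gain from additional sweeps. We have not proved a lower bound for $\delta(k,m)$ on convex sections. The logarithmic growth on tubes concerns $\mathcal M$ and $\mathcal S$, and we do not claim that the contraction number itself tends to one as $\eps\to0$.

The mode $|k|=1$ is exceptional on the solid cylinder too. On the unit square, $p=r(1-r^2)\sin\pi z$ has data in $L^2_r$, but $\int|\partial_rp|^2r^{-1}\,dr\,dz=\infty$. The bound on this integral in \cite[Theorem 4.1]{Oh} should therefore be restricted to $|k|\ge2$. The multigrid analysis there does not use it.

\section{Appendix: Proof of Lemma~\ref{transfer}}

Write $h=h_l$. We first construct a planar commuting quasi-interpolant, in the spirit of \cite{Schoberl,FW}. Let $\Delta_K$ be the union of the three vertex patches of a far triangle $K$, and let $\tau$ be a field that is in $H(\dive)$ away from the axis.

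For a vertex $a$ of $K$, solve the Dirichlet problem for the Laplacian on the disk of radius $2h$ about $a$, with source $\dive\tau$ on $\Omega_a$ and zero elsewhere. Let $y_a$ be the gradient of the solution. The interior of $\Omega_a$ is simply connected, so $\tau=y_a+\nabla^\perp\psi_a$ there, where $\psi_a$ has mean zero. Elliptic regularity on the disk and Poincar\'e's inequality on the patch give
\begin{align*}
h^{-1}\|y_a\|_{0,\Omega_a}+\|\nabla y_a\|_{0,\Omega_a}&\le C\|\dive\tau\|_{0,\Omega_a},\\
h^{-1}\|\psi_a\|_{0,\Omega_a}+\|\nabla\psi_a\|_{0,\Omega_a}&\le C\big(\|\tau\|_{0,\Omega_a}+h\|\dive\tau\|_{0,\Omega_a}\big).
\end{align*}

For another vertex $x$ of $K$ we have $\nabla^\perp(\psi_a-\psi_x)=y_x-y_a$. So $\psi_a-\psi_x$ is in $H^2$ on the union of the triangles containing the edge $[a,x]$. With $I_K$ the canonical Raviart--Thomas interpolant, define
\[
\Pi\tau|_K=I_Ky_a+\nabla^\perp\sum_x(\psi_a-\psi_x)(x)\,\varphi_x ,
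\]
where $x$ runs over the vertices of $K$. This does not depend on the choice of $a$, because $I_K\nabla^\perp$ equals $\nabla^\perp$ applied to the nodal interpolant. Taking $a$ on a given edge shows that the flux through it is the same from both sides. By the embedding $H^2(K)\subset C(K)$ and scaling,
\begin{equation}\label{Pi}
\|\Pi\tau\|_{0,K}\le C\big(\|\tau\|_{0,\Delta_K}+h\|\dive\tau\|_{0,\Delta_K}\big),\qquad
\dive\Pi\tau|_K=\frac1{|K|}\int_K\dive\tau .
\end{equation}

Two special cases are needed. If $\tau=\nabla^\perp\phi$, then $y_x=0$ and $\Pi\tau=\nabla^\perp\sum_x\bar\phi_x\varphi_x$, where $\bar\phi_x$ is the mean of $\phi$ on $\Omega_x$. If $\tau\in\RT_l$, then $\psi_x$ is continuous and piecewise $H^2$. In this case $\tau=I_K\tau$ and inverse inequalities give
\begin{equation}\label{defect}
\tau-\Pi\tau=\nabla^\perp\sum_x\psi_x(x)\varphi_x,\qquad|\psi_x(x)|\le C\|\tau\|_{0,\Omega_x}.
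\end{equation}

Now let $w=[\sigma,d]=\curlk b+q+g$. The $r$ and $z$ components of this identity read $\sigma=\nabla^\perp\phi+\tau+\gamma$, where
\[
\phi=b_\theta,\qquad\tau=r^{-1}(-kb_z,\ kb_r+b_\theta)+(q_r,q_z),\qquad\gamma=(g_r,g_z).
\]
Since $\dive\tau=\dive(\sigma-\gamma)$, we have
\[
\|\phi\|+\|\kappa\tau\|\le C(\|b\|+\|q\|),\qquad\|\kappa\dive\tau\|\le C(\nl w+\nl g).
\]
Apply $\Pi$, and use \eqref{defect} for $\sigma$. On the far triangles this gives
\[
\sigma=\nabla^\perp\phi_l+\tau_l+\gamma_l,\qquad\tau_l=\Pi\tau,\quad\gamma_l=\Pi\gamma,
\]
with $|\phi_l(x)|\le|\bar\phi_x|+C\|\sigma\|_{0,\Omega_x}$. Extend these functions to $\phi_l\in W_l$ and $\tau_l,\gamma_l\in\RT_l$ by setting all other degrees of freedom to zero.

Recall that $r\simeq r_K$ and $\kappa\ge h$ on $\Delta_K$ when $K$ is far. So \eqref{Pi} and \eqref{near} give
\begin{align*}
h^{-1}\|\phi_l\|&\le C\big(h^{-1}\|\phi\|+\|\sigma\|\big),\\
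\|(1+\kappa/h)\tau_l\|&\le C\big(h^{-1}\|\kappa\tau\|+\|\kappa\dive\tau\|\big),\\
\|\gamma_l\|+\|\kappa\dive\gamma_l\|&\le C\nl g .
\end{align*}
The remainder $\zeta=\sigma-\nabla^\perp\phi_l-\tau_l-\gamma_l$ vanishes on the far triangles. Hence $\|(1+\kappa/h)\zeta\|\le4\|\zeta\|$, and $\|\zeta\|$ is bounded by a constant times the sum of the three right-hand sides. Put
\[
w''=[\gamma_l,0],\qquad w'=[\nabla^\perp\phi_l+\tau_l+\zeta,\ d].
\]
The lemma follows from \eqref{equiv} and \eqref{basic}. \qed

\end{document}
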